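\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\as}{\bm{a}^\star}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Short Regret Proofs for Multi-Agent Bandits with Heavy-Tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Parada, Jiang, Yi and Chang recently analyzed cooperative bandits with heavy-tailed rewards under three kinds of information asymmetry. Their central theorem gives logarithmic regret for players who receive private rewards but see one another's actions. We prove it from first principles, with the same constants and a remainder that tends to zero. The proof consists of one pointwise inequality for the truncated reward and one paragraph about the algorithm. It needs no Bernstein inequality, no separate bias and variance estimates, and no synchronization lemma. The other two theorems follow in a few lines each. We also give an explicit admissible value for the unspecified constant in the confidence radius, and show that it cannot be chosen arbitrarily.
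\end{abstract}

\section{Introduction}

In a cooperative multi-agent bandit, each player controls one coordinate of a joint arm, and the team must find the best joint arm without exchanging messages. The difficulty depends on whether rewards, actions, or both are private~\cite{cjj}. When only rewards are private, Chang and Lu~\cite{changlu} showed that a player can announce the elimination of an arm by departing from an agreed schedule. Feng et al.~\cite{feng} treat all three information structures under heavy-tailed rewards. Their main result~\cite[Thm.~2]{feng} is an explicit regret bound for the signaling algorithm.

Their argument has three layers. The first is the concentration of the truncated mean, imported from Bubeck, Cesa-Bianchi and Lugosi~\cite{bcl}, who bound its bias and variance separately and apply Bernstein's inequality. Later analyses of truncation follow a similar route~\cite{wei,ajk}. The second is an inductive synchronization lemma. The third is a four-step regret analysis with a good event for each round. The analyses for light-tailed rewards use a global good event, supplemented by crossing events~\cite{changlu} or by deviation counts~\cite{npc}.

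\textbf{Our contributions.} We replace these layers by two short arguments. Lemma~\ref{lem:tail} bounds the exponential moment of the truncated mean directly around the \emph{true} mean, so that no bias term arises. Theorem~\ref{thm:B} then examines each suboptimal arm in one predetermined cycle, on one event involving only $O(\log T)$ samples per arm. This second restriction is what lets a plain union bound cover the whole range $\gamma>1$ of the confidence parameter. The only probabilistic inequalities used are Markov's inequality and the union bound. Theorems are numbered as in~\cite{feng}, and Table~\ref{tab:summary} lists their hypotheses.

The algorithms and the regret bounds are those of~\cite{feng}. The comparisons between arms are the classical ones for UCB~\cite{acf} and successive elimination~\cite{emm}, and we use reward tapes as in~\cite{slivkins}. Bounding the exponential of an influence function pointwise is Catoni's idea~\cite{catoni}, extended to infinite variance in~\cite{lee,chen}. Those works design the estimator to fit the bound. Our observation is that the hard truncation used in~\cite{feng} already satisfies a bound of this kind.

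\begin{table}[t]
\caption{Guarantees for the truncated mean. Here $\beta=c^{\eps/(1+\eps)}$, and $\rho$ is defined in~\eqref{eq:rho}.}
\label{tab:summary}
\centering
\begin{tabular}{lccc}
\toprule
& \textbf{Prob.\ A} & \textbf{Prob.\ B} & \textbf{Prob.\ C}\\
\midrule
Private information & actions & rewards & both\\
Sufficient $\beta$ & $2+2\rho$ & $1+2\rho$ & any\\
Regret & $O(\log T)$ & $O(\log T)$ & $O(\log^2T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Heavy-tailed bandits}

Each arm $\ba$ in a finite set $\mathcal A$ has a reward $X_{\ba}$ with law $\nu_{\ba}$ and mean $\mu_{\ba}$. As in the bounds of~\cite{feng}, there is a unique best arm $\as$, with mean $\mu^\star$. The gaps are $\Delta_{\ba}=\mu^\star-\mu_{\ba}$, and $\Delta_{\min}$, $\Delta_{\max}$ are the smallest and largest positive gaps. If $\ba(t)$ is played in round $t$, the regret at horizon $T\ge2$ is $R_T=\E\sum_{t\le T}\Delta_{\ba(t)}$. The standing assumption is that, for some $\eps\in(0,1]$ and $v>0$,
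\begin{equation}\label{eq:moment}
\E|X_{\ba}-\mu_{\ba}|^{1+\eps}\le v\qquad(\ba\in\mathcal A).
\end{equation}
Consequently the normalized raw moment
\begin{equation}\label{eq:rho}
\rho=\max_{\ba}\E|X_{\ba}|^{1+\eps}/v
\end{equation}
is finite. Indeed, $\rho\le2^{\eps}(1+\max_{\ba}|\mu_{\ba}|^{1+\eps}/v)$.

\subsection{Multi-agent extension}

There are $M$ players, and player $i$ has $K_i\ge2$ individual arms. The set $\mathcal A$ is the product of their action sets, and its size is written $K^M$. A protocol, including an order on $\mathcal A$, is fixed before play. In \emph{Problem~A} everyone receives the same reward, but actions are private. In \emph{Problem~B} actions are public, but each player receives its own independent reward. In \emph{Problem~C} both are private.

We draw the rewards in advance: $X^i_{\ba,s}$ is the $s$-th reward that player $i$ will record for arm $\ba$. For fixed $i$ and $\ba$, this tape is i.i.d.\ with law $\nu_{\ba}$. In Problem~A the players share their tapes. Rewards that an algorithm ignores are drawn separately.

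\subsection{Robust upper confidence bounds}

Fix $c,\gamma>0$ and put $L=\gamma\log T$, $\beta=c^{\eps/(1+\eps)}$, and
\[
B_n=\Big(\frac{vn}{L}\Big)^{\frac1{1+\eps}},\qquad
r_n=\frac{v}{B_n^{\eps}}=\frac{LB_n}{n}.
\]
After $n\ge1$ samples, the estimator and radius of~\cite{feng} are
\begin{align}
\widehat\mu^i_{\ba}(n)&=\frac1n\sum_{s\le n}X^i_{\ba,s}\mathbf 1\{|X^i_{\ba,s}|\le B_s\},\label{eq:trunc}\\
\alpha(n)&=v^{\frac1{1+\eps}}\Big(\frac{cL}{n}\Big)^{\frac{\eps}{1+\eps}}=\beta r_n.\label{eq:alpha}
\end{align}
Let $I^i_{\ba}(n)$ be the closed interval with this center and radius, and let $I^i_{\ba}(0)=\mathbb R$. Its upper end is the \emph{index} of the arm. For $\ba\ne\as$ and $k>0$, we have $k\alpha(n)<\Delta_{\ba}$ exactly when $n$ exceeds
\begin{equation}\label{eq:tau}
\tau_{\ba}(k)=cL\,v^{1/\eps}(k/\Delta_{\ba})^{(1+\eps)/\eps}.
\end{equation}

\begin{lemma}\label{lem:tail}
For all $i$, $\ba$, $n\ge1$ and $b>0$,
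\[
\Pr\big(|\widehat\mu^i_{\ba}(n)-\mu_{\ba}|\ge b\,r_n\big)\le2e^{-(b-2\rho)L}.
\]
\end{lemma}

\begin{proof}
If $B>0$ and $|\lambda|\le1/B$, then for every real $x$,
\begin{equation}\label{eq:point}
e^{\lambda x\mathbf 1\{|x|\le B\}}\le1+\lambda x+|\lambda x|\,(|x|/B)^{\eps}.
\end{equation}
For $|x|>B$, the right side is at least $1$. For $|x|\le B$, use $|\lambda x|\le(|x|/B)^\eps\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$.

Drop $i$ and $\ba$ from the notation, and take $\lambda=\pm1/B_n$, $B=B_s$ and $x=X_s$, where $s\le n$. The right side of~\eqref{eq:point} has mean at most $1+\lambda\mu+|\lambda|\rho r_s\le e^{\lambda\mu+|\lambda|\rho r_s}$. By independence,
\[
\E\,e^{\lambda n(\widehat\mu(n)-\mu)}\le e^{|\lambda|\rho\sum_{s\le n}r_s}\le e^{2\rho L},
\]
because $\sum_{s\le n}r_s\le r_n\sum_{s\le n}\sqrt{n/s}\le2nr_n$ and $|\lambda|nr_n=L$. Apply Markov's inequality at level $e^{bL}$ for each sign of $\lambda$.
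\end{proof}

In~\cite{feng}, $c$ is an unspecified constant that makes~\eqref{eq:alpha} a confidence radius, and other estimators may replace~\eqref{eq:trunc}. To keep this generality, we call the radius \emph{valid} for an estimator if
\begin{equation}\label{eq:valid}
\delta:=\sup_{i,\ba,n}\Pr\big(\mu_{\ba}\notin I^i_{\ba}(n)\big)\le2T^{-\gamma}.
\end{equation}
This is the guarantee that~\cite[Assumption~1]{bcl} attaches to the radius~\eqref{eq:alpha}.\footnote{It is quoted in~\cite{feng} as a failure probability of $t^{-\gamma}$ in round $t$. That form does not suffice for elimination, since one early overestimate can remove $\as$ for good; see~\cite[Remark~4]{npc}.} For the truncated mean, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:delta}
\delta\le2T^{-\gamma(\beta-2\rho)},
\end{equation}
so every $\beta\ge1+2\rho$ is valid. The setting of~\cite[Lemma~1]{bcl} is $\rho\le1$ and $\beta=4$, which meets every condition on $\beta$ in this paper.

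Finally, let $\mathcal G(m)$ be the event that $\mu_{\ba}\in I^i_{\ba}(n)$ for all $i$, $\ba$ and $n\le m$. It fails with probability at most $MK^Mm\delta$.

\section{Problem~A: Common Rewards, Unobserved Actions}

Under \texttt{mRUCB-A}, each player finds the joint arm of largest index, breaking ties by the agreed order, and plays its own coordinate of that arm. The players apply one deterministic rule to one reward history, so they always choose the same joint arm.

\begin{theorem}\label{thm:A}
Assume~\eqref{eq:moment}, $\gamma\ge1$ and $\beta\ge2+2\rho$. With the truncated mean, \texttt{mRUCB-A} has regret
$R_T=O\big(\log(T)\sum_{\ba\ne\as}\Delta_{\ba}^{-1/\eps}\big)$.
\end{theorem}

\begin{proof}
Let $F$ count the rounds in which some current interval misses its mean. Suppose that in any other round an arm $\ba\ne\as$ with $n\ge1$ samples is chosen. Its index is at most $\mu_{\ba}+2\alpha(n)$, and that of $\as$ is at least $\mu^\star$, so $n\le\tau_{\ba}(2)$. Hence
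\[
R_T\le\sum_{\ba\ne\as}(\tau_{\ba}(2)+1)\Delta_{\ba}+\Delta_{\max}\E F.
\]
Since $F=0$ on $\mathcal G(T)$ and the tapes are shared, \eqref{eq:delta} gives $\E F\le K^MT^2\delta\le2K^M$.
\end{proof}

Only the last line depends on $c$ or on the estimator. Under the round-by-round concentration bound postulated in~\cite{feng}, it becomes $\E F\le K^M\sum_t t^{-\gamma}$, with the same conclusion for $\gamma>1$.

\section{Problem~B: Independent Rewards, Observed Actions}

Algorithm~\ref{alg:B} restates \texttt{mRUCB-Intervals}. A signal occurs exactly when the joint arm played differs from the scheduled one. The active set and the sample counts can therefore be read off the public record of actions. Each arm is sampled once per cycle until it is signaled, and is never scheduled again afterwards.

\begin{algorithm}[t]
\caption{\texttt{mRUCB-Intervals}~\cite{feng}, stopped after $T$ rounds}\label{alg:B}
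\begin{algorithmic}[1]
\STATE Declare every joint arm active.
\FOR{cycle $1,2,\dots$}
  \FOR{each active $\ba$ in the agreed order, one round each}
    \STATE Each player plays its coordinate of $\ba$, unless its interval for $\ba$ lies strictly below its interval for another active arm, in which case it plays something else.
    \STATE If $\ba$ was played, everyone records a sample of $\ba$. Otherwise $\ba$ is \emph{signaled} and nothing is recorded.
  \ENDFOR
  \STATE Deactivate the signaled arms.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:B}
Let $\gamma>1$ and let the radius be valid. For the truncated mean under~\eqref{eq:moment}, this holds whenever $\beta\ge1+2\rho$. Then \texttt{mRUCB-Intervals} satisfies
\begin{equation}\label{eq:B}
\begin{split}
R_T\le{}&c\gamma\,4^{\frac{1+\eps}{\eps}}v^{\frac1\eps}\log(T)\sum_{\ba\ne\as}\Delta_{\ba}^{-1/\eps}+\sum_{\ba\ne\as}\Delta_{\ba}\\
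&+(K^M-1)\Delta_{\max}+O(T^{1-\gamma}\log T).
\end{split}
\end{equation}
In particular, the last term is bounded independently of $T$.
\end{theorem}

\begin{proof}
Put $\ell_{\ba}=\lfloor\tau_{\ba}(4)\rfloor+1$ and $m=1+\max_{\ba\ne\as}\ell_{\ba}$, and follow the first $m$ cycles on the event $\mathcal G(m)$. Every interval consulted contains its mean, so $\as$ is not signaled. If $\ba\ne\as$ gets a turn in cycle $\ell_{\ba}+1$, then it has $\ell_{\ba}$ samples and $\as$ has at least as many. A player's intervals for these two arms then have length at most $2\alpha(\ell_{\ba})<\Delta_{\ba}/2$. They lie strictly on opposite sides of $(\mu_{\ba}+\mu^\star)/2$, so $\ba$ is signaled. Thus $\ba$ accounts for at most $\ell_{\ba}$ samples and one signal. After $m$ cycles $\as$ is the only active arm, and no further regret accrues. Charging $T\Delta_{\max}$ when $\mathcal G(m)$ fails, we obtain
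\[
R_T\le\sum_{\ba\ne\as}(\ell_{\ba}\Delta_{\ba}+\Delta_{\max})+T\Delta_{\max}MK^Mm\delta.
\]
This gives~\eqref{eq:B}, by~\eqref{eq:tau}, \eqref{eq:valid} and $m=O(\log T)$.
\end{proof}

The event $\mathcal G(T)$ covers the entire run, so one may also take $m=T$. For the truncated mean with $\beta\ge2+2\rho$, the remainder is then at most $2MK^M\Delta_{\max}T^{2-2\gamma}$, however small the gaps are.

\begin{remark}\label{rem:c}
Some condition on $c$ is necessary: if read as a claim about the truncated mean for every $c>0$, \cite[Thm.~2]{feng} is false. Let $\as$ always pay $0$, and let every other arm always pay $-x<0$. Then~\eqref{eq:moment} holds and $\rho=x^{1+\eps}/v$. For $n<\rho L$ we have $B_n<x$, so all estimates from $n$ samples vanish and cause no signal. Hence, for large $T$,
\[
R_T\ge(K^M-1)\,x\,(\rho L-1).
\]
The right side of~\eqref{eq:B} is $(K^M-1)\,xL\,(4\beta)^{(1+\eps)/\eps}\rho^{-1/\eps}+O(1)$. Letting $T\to\infty$ forces $\beta\ge\rho/4$. For $\rho\ge1$, the sufficient value $\beta=1+2\rho$ is therefore within a factor $12$ of the best possible.
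\end{remark}

\section{Problem~C: Independent Rewards, Unobserved Actions}

The algorithm \texttt{mHT-DSEE} uses a deterministic schedule of the kind introduced in~\cite{vlz}. Let $w$ be positive and nondecreasing with $w(t)\to\infty$, and put $D(t)=\lceil w(t)\log t\rceil$. If fewer than $K^MD(t)$ earlier rounds were spent exploring, round $t$ explores the next joint arm in cyclic order. Otherwise each player exploits, playing its coordinate of the joint arm with its largest index. Indices are computed from exploration samples alone, with $L=\gamma\log t$.

\begin{theorem}\label{thm:C}
Assume~\eqref{eq:moment}. With the truncated mean and any $c,\gamma>0$, \texttt{mHT-DSEE} satisfies
\[
R_T\le\Delta_{\max}K^MD(T)+O(1).
\]
For $w(t)=\lceil\log t\rceil$ $(t\ge2)$, this is $O(K^M\log^2T)$.
\end{theorem}

\begin{proof}
Exploration costs at most $\Delta_{\max}K^MD(T)$. In an exploitation round $t\ge2$, every arm has exactly $n=D(t)$ samples. The radii are thus equal, and every player chooses $\as$ unless some estimate errs by at least $\Delta_{\min}/2=:b_tr_n$. By Lemma~\ref{lem:tail}, this has probability at most $2MK^Mt^{-\gamma(b_t-2\rho)}$. Since $L/n\le\gamma/w(t)\to0$, we have $b_t\to\infty$, and these probabilities are summable.
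\end{proof}

The bound of~\cite[Thm.~3]{feng} displays a further constant $\Delta_{\max}t_0$, where $t_0$ is the first $t$ with $w(t)>c\gamma v^{1/\eps}(2/\Delta_{\min})^{(1+\eps)/\eps}$. The same proof gives this form for any estimator that is valid at each level $t^{-\gamma}$, with $\gamma>1$. For $t>t_0$ we have $\alpha(n)<\Delta_{\min}/2$, so exploitation costs at most $\Delta_{\max}(t_0+2MK^M\sum_t t^{-\gamma})$.

\section{Conclusion}

Heavy tails enter the three regret bounds of~\cite{feng} only through the elementary inequality~\eqref{eq:point}. Given that inequality, the signaling algorithm can be analyzed by checking one cycle for each arm.

For the truncated mean, choosing $c$ as in Theorems~\ref{thm:A} and~\ref{thm:B} requires a bound on the raw moments, or on the means in addition to~\eqref{eq:moment}. Remark~\ref{rem:c} shows that for Theorem~\ref{thm:B} this requirement comes from truncating around zero, and no analysis can remove it. We have not addressed the questions raised in~\cite{feng} about unknown tail parameters and lower bounds for Problem~C.

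\end{document}
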